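# Partial Rankings for Participatory Democracies: The Cost of Eliciting an Approximate Condorcet Winner

Claude

*Autonomous unpublished manuscript*

When a public consultation collects thousands of ideas, nobody can be asked to rank them all. Exact computation of common voting rules demands too much communication [Conitzer and Sandholm 2005], but Lee et al. [2014] showed that approximation is much cheaper. In particular, they find an $\epsilon$-Condorcet winner among $m$ ideas with $\tilde O(m/\epsilon^4)$ comparisons. Their timing data also suggest that partial rankings are more economical than separate comparisons.

This leaves two questions. How far can the exponent 4 be lowered? And how much is gained by asking one participant several related questions?

We address both with a single bound. Suppose that $\epsilon$ is small, that there are $m\ge\epsilon^{-2}$ ideas and $n\ge6\epsilon^{-3}\ln m$ participants, and that a Condorcet winner exists. If nobody makes more than $q$ comparisons, then succeeding with probability $2/3$ requires

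$$\Omega\left(\frac{m}{q\epsilon^3}+\frac{m\ln(1/\epsilon)}{\epsilon^2}\right)$$

comparisons, however adaptively they are chosen. We match this up to a constant factor when $q=1$, when $q$ is at least a constant times $\epsilon^{-1}\ln(1/\epsilon)$, and for every $q$ when $m$ is exponentially large in $1/\epsilon$. In the remaining cases we match it up to a factor $O(\ln^3(1/\epsilon))$. These upper bounds assume that the crowd's capacity $nq$ covers the stated cost. In the motivating case of Lee et al., where $n=m$, the optimal burden is $\Theta(\epsilon^{-2}\ln(1/\epsilon))$ comparisons per participant, independent of $m$.

The closest related work is by Saad et al. [2026], who study exact Condorcet winners in dueling bandits. Their exploration cost evaluates to $m/\epsilon^3$ when each losing idea is beaten by margin $\epsilon$ by $\epsilon m$ others, which anticipates our exponent for $q=1$. Duels are independent, however, so that model does not capture repeated questions to a participant with a transitive ranking. Short rankings are studied by Bentert and Skowron [2020] for approximating scoring rules and Minimax, and by Halpern et al. [2024] for exact computation. Ouaguenouni et al. [2026] compare two protocols that trade individual load against crowd size. To our knowledge, the optimal dependence on $q$ and the logarithmic term are new. We credit borrowed techniques where they are used.

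## 1. THE COST OF AN APPROXIMATE CONDORCET WINNER

Each of the $n$ participants in $V$ has a strict ranking of the $m$ ideas in $C$. Let $s_v(x,y)$ be $1$ if $x\succ_v y$, $-1$ if $y\succ_v x$, and $0$ if $x=y$. The *margin* $M(x,y)$ is the average of $s_v(x,y)$ over $V$. A *Condorcet winner* has a positive margin against every other idea.

Say that $y$ *refutes* $x$ if $M(x,y)<-\epsilon$, that is, if $x$ gets fewer than $(1-\epsilon)n/2$ votes against $y$. Following Lee et al. [2014], $x$ is an *$\epsilon$-Condorcet winner* if at most $\epsilon(m-1)$ ideas refute it. Otherwise we call $x$ *bad*.

An algorithm repeatedly chooses a participant and two ideas, and learns which one she prefers. It has *load* $q$ and *cost* $N$ if every run asks at most $q$ comparisons of each participant and at most $N$ in total. It is *correct* if, on every profile with a Condorcet winner, it returns an $\epsilon$-Condorcet winner with probability at least $2/3$.

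Throughout, $\epsilon_0,c>0$ are sufficiently small absolute constants and $K$ is a sufficiently large one. We assume

$$\epsilon\le\epsilon_0,\qquad m\ge\epsilon^{-2},\qquad n\ge6\epsilon^{-3}\ln m,\tag{1}$$

and write

$$F=\frac1{q\epsilon^3}+\frac{\ln(1/\epsilon)}{\epsilon^2}.$$

THEOREM 1.1. *Under (1), every correct algorithm with load $q$ has cost at least $cmF$.*

THEOREM 1.2. *Assume (1). Let $N=KmF$ if*

*(a) $q=1$, or (b) $q\ge K\epsilon^{-1}\ln(1/\epsilon)$, or (c) $m\ge2^{K/\epsilon}$,*

*and let $N=KmF\ln^3(1/\epsilon)$ otherwise. If $nq\ge N$, there is a correct algorithm with load $q$ and cost $N$.*

An algorithm with load $q$ makes at most $nq$ comparisons. Solving $nq\ge cmF$ and $nq\ge KmF$ for $q$ therefore gives the following.

COROLLARY 1.3. *Assume (1). If $m\ge2^{K/\epsilon}$ or $n=m$, the least load of a correct algorithm is*

$$\Theta\left(1+\sqrt{\frac{m}{n\epsilon^3}}+\frac{m\ln(1/\epsilon)}{n\epsilon^2}\right).$$

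We use two standard inequalities. An average of $k$ values in $[-1,1]$, drawn independently or without replacement, exceeds its mean by $a$ with probability at most $e^{-ka^2/2}$ [Hoeffding 1963]. By Pinsker's inequality, total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

## 2. A HARD ELECTORATE

We divide the ideas into $\Theta(1/\epsilon)$ classes. Every idea except the Condorcet winner loses narrowly to most of one class, whose identity is hidden. A participant who sees few ideas is unlikely to see that class, which gives the first term of $F$. Even unlimited access to the other ideas leaves a logarithmic amount of information to be learned, which gives the second.

### 2.1 The construction

A *sign system* consists of a finite label set $J$, a proper subset $R$ with $4\le|R|\le1/(8\epsilon)$, and a random vector $\xi\in\{\pm1\}^J$ with $\mathbb E\xi_j=0$ and $\mathbb E\xi_i\xi_j=0$ for $i\ne j$.

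Give each idea $x$ a *public label* $g(x)\in R$, spreading the labels as evenly as possible. Each label then has a class of at least $7\epsilon m$ ideas. At most one idea is *special*, and the others are *ordinary*. Each idea independently draws a *hidden label* $h(x)$, uniformly from $R$ if it is ordinary and from $J\setminus R$ if it is special.

Put $\beta=6\epsilon$ and $\gamma=\epsilon^{3/2}$. Let $\gamma_x=\gamma$ if $x$ is special, and $\gamma_x=0$ otherwise. Each participant $v$ draws an independent copy $\xi(v)$ of $\xi$. Given these signs, she places each idea $x$ independently in a tier $t_v(x)\in\{-1,0,1\}$, with

$$\begin{aligned}\Pr[t_v(x)=\pm1]&=\tfrac13\pm\tfrac16\xi_{g(x)}(v)-\beta\xi_{h(x)}(v)\pm\gamma_x,\\ \Pr[t_v(x)=0]&=\tfrac13+2\beta\xi_{h(x)}(v).\end{aligned}\tag{2}$$

All these probabilities are at least $1/8$. Her utility for $x$ is its tier plus an independent uniform number in $(0,1)$, and she ranks by utility. Let $\mathcal D_x$ be the resulting distribution of profiles when $x$ is special, and $\mathcal D_0$ the distribution when no idea is.

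LEMMA 2.1. *Under $\mathcal D_x$, with probability at least $0.99$, $x$ is a Condorcet winner and every other idea is bad.*

PROOF. For tiers $t,t'$ we have $\operatorname{sign}(t-t')=t(1-|t'|/2)-t'(1-|t|/2)$. Given the signs, the tier $t$ of an idea $y$ satisfies

$$\mathbb Et=\tfrac13\xi_{g(y)}+2\gamma_y,\qquad\mathbb E[1-|t|/2]=\tfrac23+\beta\xi_{h(y)}.$$

Ties between tiers are broken symmetrically. Hence, given the labels, distinct ideas $y,z$ satisfy

$$\mathbb EM(y,z)=2\epsilon\big(\mathbf 1[g(y)=h(z)]-\mathbf 1[g(z)=h(y)]\big)+\tfrac43(\gamma_y-\gamma_z).$$

All margins are within $\gamma$ of these values, except with probability $m^2e^{-n\gamma^2/2}\le1/m$. Since $h(x)\notin R$, this makes $M(x,z)\ge\gamma/3$ for all $z\ne x$.

It also means that an ordinary $y$ is refuted by every ordinary $z\neq y$ with $g(z)=h(y)$ and $h(z)\ne g(y)$. Since $|R|\ge4$, no label in $R$ is the hidden label of more than half of any class, except with probability $|R|^2e^{-7\epsilon m/8}\le\epsilon^{-2}e^{-7/(8\epsilon)}$. So $y$ has at least $3.5\epsilon m-2>\epsilon m$ refuters. ∎

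We next reduce the search to a test of one idea $x$. Fix its public label $g$, write $h$ for its hidden label, and let $t_v$ be its tier under (2) with $\gamma_x=0$.

A *$(q,T)$-tester* adaptively reads tiers $t_v$ and signs $\xi_j(v)$ with $j\in R$, and then accepts or rejects. It reads at most $T$ tiers in total and at most $4q$ signs of each participant. It always reads $\xi_g(v)$ before $t_v$. Its *advantage* is its acceptance probability when $h$ is uniform on $J\setminus R$, minus that when $h$ is uniform on $R$.

LEMMA 2.2. *Let $1\le T\le\epsilon^{-3}/800$ be an integer. For every sign system, a correct algorithm with load $q$ and cost $N\le mT/20$ yields a $(q,T)$-tester, for some $g$, with advantage at least $0.4$.*

PROOF. In any run, at most $2N/T\le m/10$ ideas are shown to more than $T$ participants. So there is an idea $x$ which, under $\mathcal D_0$, is returned or shown to more than $T$ participants with probability at most $0.1+1/m\le0.11$.

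The tester simulates the algorithm, drawing the other hidden labels and all tie-breaking numbers itself. When $y\ne x$ is first shown to $v$, it reads $\xi_{g(y)}(v)$ and $\xi_{h(y)}(v)$ and draws the tier of $y$. When $x$ is first shown to $v$, it reads $\xi_g(v)$ and $t_v$. Each participant sees at most $2q$ ideas, so at most $4q$ of her signs are read. The tester accepts if the algorithm returns $x$ or is about to show $x$ to a $(T+1)$st participant.

For $h$ uniform on $R$, it accepts with probability at most $0.11$. For $h$ uniform on $J\setminus R$ and tiers drawn with $\gamma_x=\gamma$, it would accept with probability at least $0.99\cdot\frac23=0.66$, by Lemma 2.1.

It remains to replace $\gamma_x$ by $0$. Given $h$ and all signs, the KL divergence between the two laws of a tier is at most their $\chi^2$ divergence, which is at most $16\gamma^2$. By the chain rule and Pinsker's inequality, the acceptance probability changes by at most $\sqrt{8T\gamma^2}\le0.1$. ∎

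Let $\pi(t\mid\xi_g)$ be the law (2) with $\beta=\gamma_x=0$. Given $h$ and the signs, the law of $t_v$ has the form

$$\pi(t\mid\xi_g)\,(1+\eta\,\xi_h),\qquad|\eta|\le\omega:=36\epsilon,\tag{3}$$

where $\eta$ depends only on $t$ and $\xi_g$. We apply this to two sign systems.

### 2.2 Independent signs

Let $|R|=\lfloor1/(8\epsilon)\rfloor$ and $J=R\cup\{*\}$, and let all signs be independent and uniform.

LEMMA 2.3. *In this system, a $(q,T)$-tester has advantage at most $\sqrt{2\omega^2qT/|R|}=O(\sqrt{q\epsilon^3T})$.*

PROOF. Let $Q_j$ be the law of the transcript when $h=j$, and assume that nothing is read twice. Under $Q_*$, each newly read sign is uniform and each newly read tier has law $\pi(\cdot\mid\xi_g)$, because $\xi_*$ is never read.

For $j\in R$, the same holds under $Q_j$, except when the tester reads the second of the two variables $t_v$ and $\xi_j(v)$. At that read the likelihood ratio is $1+\eta\xi_j(v)$. This follows directly from (3) if the tier comes second, and from Bayes' rule if the sign does. The ratio has conditional mean 1 under $Q_*$, and $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$. So this read contributes at most $\omega^2$ to $\mathrm{KL}(Q_*\|Q_j)$.

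Let $N_j$ count the participants for whom both variables are read. Every transcript has $\sum_{j\in R}N_j\le4qT$, so

$$\frac1{|R|}\sum_{j\in R}\mathrm{KL}(Q_*\|Q_j)\le\frac{\omega^2}{|R|}\sum_{j\in R}\mathbb E_{Q_*}N_j\le\frac{4\omega^2qT}{|R|}.$$

Pinsker's and Jensen's inequalities finish the proof. ∎

### 2.3 Parity signs

When $q$ is large, a tester can inspect all signs first and then select the most informative participants. The second system is designed to withstand this.

Let $d$ be the largest even integer with $2^d\le1/(8\epsilon)$. Put $J=\mathbb F_2^d$ and

$$\chi_a(j)=(-1)^{a\cdot j},\qquad f(j)=(-1)^{j_1j_2+j_3j_4+\dots+j_{d-1}j_d},\qquad R=\{j:f(j)=1\}.$$

Participant $v$ draws independent uniform $a_v\in J$ and $\sigma_v\in\{\pm1\}$, and sets $\xi_j(v)=\sigma_v\chi_{a_v}(j)$. This is a sign system.

The function $f$ is the standard bent function [Rothaus 1976]. For every $b$, the average of $f\chi_b$ is $\pm2^{-d/2}$, since it factors into $d/2$ averages equal to $\pm1/2$. We track a moment of the posterior distribution, an idea familiar from lower bounds for parity learning [Raz 2017].

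LEMMA 2.4. *In this system, if $T\le d/(1100\omega^2)$, then for every $q$ a $(q,T)$-tester has advantage at most $4\cdot2^{-d/8}$.*

PROOF. Reveal every $(a_v,\sigma_v)$ in advance, and draw $h$ uniformly from $J$. Define

$$\phi_b=\mathbb E[f(h)\chi_b(h)\mid\text{transcript}],\qquad\Phi=\sum_{b\in J}\phi_b^4.$$

Initially $\Phi=2^d\cdot2^{-2d}=2^{-d}$.

Suppose the next tier read belongs to a participant with $a_v=a$, and let $\mu$ be the current posterior mean of $\chi_a(h)$. Absorbing $\sigma_v$ into $\eta$, the posterior is reweighted by $1+\eta\chi_a(h)$. So $\phi_b$ changes by

$$\Delta_b=\frac{\eta(\phi_{a+b}-\mu\phi_b)}{1+\eta\mu}.$$

This change has conditional mean zero, because posterior means are martingales. Also $|\Delta_b|\le4\omega B_b$, where $B_b=\max(|\phi_b|,|\phi_{a+b}|)$. Expanding the fourth power and using $4\omega\le1$ gives

$$\mathbb E(\phi_b+\Delta_b)^4\le\phi_b^4+11(4\omega)^2B_b^4.$$

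Since $\sum_bB_b^4\le2\Phi$, each read multiplies $\mathbb E\Phi$ by at most $1+352\omega^2$. At the end,

$$\mathbb E\phi_0^4\le2^{-d}e^{352\omega^2T}\le2^{-d/2},$$

and hence $\mathbb E|\phi_0|\le2^{-d/8}$.

Let $\alpha_\pm$ be the acceptance probabilities given $f(h)=\pm1$. Then

$$\mathbb E[\phi_0\mathbf 1_{\rm accept}]=\mathbb E[f(h)\mathbf 1_{\rm accept}]=\frac{\alpha_+-\alpha_-}2+2^{-d/2}\,\frac{\alpha_++\alpha_-}2.$$

Therefore $|\alpha_+-\alpha_-|\le2\cdot2^{-d/8}+2\cdot2^{-d/2}$. ∎

PROOF OF THEOREM 1.1. Let $T=\lfloor c_1F\rfloor$ for a small constant $c_1$. For small $\epsilon$ we have $F\le2\epsilon^{-3}$ and $1\le T\le\epsilon^{-3}/800$. Use independent signs if the first term of $F$ is the larger, and parity signs otherwise. By Lemma 2.3 or Lemma 2.4, respectively, every $(q,T)$-tester has advantage below $0.4$. Lemma 2.2 now gives $N>mT/20\ge c_1mF/40$. ∎

## 3. A SAMPLING ALGORITHM

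We test each idea against a list $y_1,\dots,y_r$ of $r=\lceil20/\epsilon\rceil$ independent, uniformly random ideas. A participant can serve many tests at once by transitivity. Fully sorting her ideas would waste a logarithmic factor, so we usually sort them only coarsely.

### 3.1 Estimates from coarse rankings

The following estimator uses randomized truncation, as in Rhee and Glynn [2015]. Fix an idea $x$, a probability vector $w$ on $\{1,\dots,r\}$, and an integer $\Lambda\ge1$. Draw independent *pivots* $z_1,z_2,\dots$ from the list according to $w$. Independently draw a *level* $L\in\{1,\dots,\Lambda\}$ with $\Pr[L\ge\ell]=2^{1-\ell}$.

For a participant $v$, let $\tau_i$ be the least $\ell\in\{1,\dots,\Lambda-1\}$ such that one of the first $4^\ell$ pivots lies between $x$ and $y_i$ in her ranking, endpoints included. If there is none, let $\tau_i=\Lambda$. Set

$$Z_i(v)=2^{\tau_i-1}\,\mathbf 1[\tau_i\le L]\,s_v(x,y_i).$$

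If $L<\Lambda$, then $Z_i(v)$ is determined by the positions of $x$ and $y_i$ among the first $4^L$ pivots. If $L=\Lambda$, we also need $s_v(x,y_i)$ itself. For $\Lambda=1$ we simply have $Z_i(v)=s_v(x,y_i)$, and no pivots are needed.

LEMMA 3.1. *For every $v$, we have $\mathbb EZ_i(v)=s_v(x,y_i)$, $|Z_i(v)|\le2^{\Lambda-1}$, and $\sum_iw_i\,\mathbb EZ_i(v)^2\le4$.*

PROOF. The bound on $|Z_i(v)|$ is immediate. Averaging over $L$ gives the mean, and also $\mathbb EZ_i(v)^2\le\mathbb E2^{\tau_i-1}$.

Among $k+1$ independent draws from $w$, at most two have no other draw between themselves and $x$, one on each side of $x$. By exchangeability, a given draw has this property with probability at most $2/(k+1)$. Hence $\sum_iw_i\Pr[\tau_i\ge\ell]\le2\cdot4^{1-\ell}$, which is trivial for $\ell=1$. Multiplying by $2^{\ell-1}$ and summing over $\ell$ gives at most 4. ∎

### 3.2 Testing an idea

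The test keeps a score $G_i$ for each opponent, and pays more attention to those that appear to beat $x$. It uses the increasing potential

$$\psi(G)=\begin{cases}1/(1-G),&G<0,\\ e^G,&G\ge0.\end{cases}$$

This combines exponential weights under limited advice [Seldin et al. 2014] with a polynomial potential of the kind used by Audibert and Bubeck [2009].

The parameters are positive integers $\kappa\le r$ and $\Lambda\le\log_2r$. Put

$$\lambda=\frac{\epsilon}{300},\qquad T=\left\lceil\frac{8000\,(r/\kappa+\ln(1000\kappa))}{\lambda\epsilon}\right\rceil.$$

---

**ALGORITHM 1:** Testing an idea

**Input**: an idea $x$, the random list $y_1,\dots,y_r$, parameters $\kappa,\Lambda$
**Output**: pass or fail

$G_i\leftarrow1-r/\kappa$ for all $i$;
**for** $T$ steps **do**
  $p_i\leftarrow\min\{1,\psi(G_i)\}$ and $w_i\leftarrow\psi'(G_i)/\sum_j\psi'(G_j)$ for all $i$;
  Draw a set $S$ containing each $i$ independently with probability $p_i$;
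  Independently draw pivots from $w$ and a level $L$;
  **for** $i\in S$ **do**
    Obtain $Z_i(v_i)$ from a random participant $v_i$;
    $G_i\leftarrow G_i-\lambda(Z_i(v_i)+\epsilon/2)/p_i$;
  **if** $\sum_i\psi(G_i)\ge1000\kappa$ **then return** fail;

**return** pass;

---

We call the set $S$, the pivots and the level the *request* of $x$ in that step. Note that $\mathbb E|S|\le1000\kappa$ in every step. Many tests will run side by side. For now we assume the following, which Section 3.4 arranges.

**(∗)** Before each step, a set $P\subseteq V$ is fixed whose margins are all within $\epsilon/4$ of $M$. Given the past and all requests of the step, each $v_i$ is uniform on $P$.

The participants $v_i$ need not be independent of each other.

LEMMA 3.2. *Under (∗), a Condorcet winner fails with probability at most $1/1000$, and a bad idea passes with probability at most $1/1000$.*

PROOF. We first claim that if $p=\min\{1,\psi(G)\}$ and $|\Delta|\le1/(2p)$, then

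$$\psi(G+\Delta)\le\psi(G)+\psi'(G)\Delta+8p\,\psi'(G)\Delta^2.\tag{4}$$

Since $\psi'$ is continuous, it suffices to show that $\psi''(G')\le16p\psi'(G)$ whenever $G'\ne0$ and $|G'-G|\le1/(2p)$.

If $G\ge0$, then $\psi''(G')\le2e^G$, which is enough. If $G<0$, put $a=1-G>1$, so that $p\psi'(G)=a^{-3}$ and $1-G'\ge a/2$. For $G'<0$ this gives $\psi''(G')=2(1-G')^{-3}\le16a^{-3}$. For $G'>0$ it forces $a<2$ and $G'<1/2$, so $\psi''(G')<2<16a^{-3}$. This proves (4).

Let $\Delta_i$ be the change in $G_i$ during a step. Since $2^\Lambda\le r$, we have $|\Delta_i|\le1/(2p_i)$. In particular, $G_i+\Delta_i\le\max(G_i,0)+1/2$.

Suppose $x$ is a Condorcet winner. Given the past, with $v$ uniform on $P$,

$$\mathbb E\Delta_i\le-\frac{\lambda\epsilon}4,\qquad p_i\,\mathbb E\Delta_i^2=\lambda^2\,\mathbb E(Z_i(v)+\epsilon/2)^2.$$

Lemma 3.1 gives $\sum_iw_i\mathbb E(Z_i(v)+\epsilon/2)^2\le9$. By (4), the expected change in $\sum_i\psi(G_i)$ is at most

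$$\left(-\frac{\lambda\epsilon}4+72\lambda^2\right)\sum_i\psi'(G_i)\le0.$$

So $\sum_i\psi(G_i)$ is a nonnegative supermartingale starting at $\kappa$. It reaches $1000\kappa$ with probability at most $1/1000$.

Suppose $x$ is bad. The list contains a refuter $y_i$, except with probability $(1-\epsilon/2)^r\le e^{-10}$. For such an $i$, every step has $\mathbb E\Delta_i\ge\lambda\epsilon/4$. But $G_i$ starts at $1-r/\kappa$ and never exceeds $\ln(1000\kappa)+1/2$. By optional stopping, the number $\theta\le T$ of steps performed satisfies

$$\frac{\lambda\epsilon}4\,\mathbb E\theta\le\frac r\kappa+\ln(1000\kappa).$$

Markov's inequality gives $\Pr[\theta=T]\le1/2000$, and $1/2000+e^{-10}<1/1000$. ∎

The second half of the proof needs no variance bound for the refuter. This is why the average bound of Lemma 3.1 suffices.

### 3.3 Finding a winner

We use a halving scheme in the spirit of median elimination [Even-Dar et al. 2006]. Start with $A_0=C$. In round $j$, draw a fresh list and test all ideas of $A_{j-1}$ against it, side by side. Let $A_j$ contain those that have passed at least half of their $j$ tests. If $|A_j|>m2^{-j}$, return a uniformly random member of $A_j$. If $A_j$ is empty, return any idea.

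There are at most $1+\log_2m$ rounds and at most $2m$ tests in total. Put $\rho=2/\sqrt{1000}$. A union bound over patterns of outcomes shows that the Condorcet winner is dropped in round $j$ with probability at most $\rho^j$. Likewise, a given bad idea lies in $A_j$ with probability at most $\rho^j$. So a bad member of $A_j$ is returned with probability at most $m\rho^j/(m2^{-j})$. Under (∗), the total error is at most

$$\sum_{j\ge1}\big(\rho^j+(2\rho)^j\big)<0.22.\tag{5}$$

### 3.4 Distributing the comparisons

PROOF OF THEOREM 1.2. We serve the requests of each step in *sessions*, each consisting of at most $u\le q$ comparisons by one participant. The division into sessions depends on the requests, but not on the answers given in that step. Let $D$ be the total number of sessions. We first bound $u\,\mathbb ED$.

*Case (a).* Take $u=\kappa=\Lambda=1$, with one session for each $i\in S$. Then $T=O(\epsilon^{-3})$, so $\mathbb ED=O(m/\epsilon^3)$. This is $O(mF)$ for any bounded $q$.

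*Case (b).* Take $\kappa=r$ and $\Lambda=\lfloor\log_2r\rfloor$, so that $T=O(F)$. Let $u$ be a large constant times $r\log r$. Each session uses half its budget to sort the list. It can then serve a request of level $L$ with $O(L)$ comparisons, by binary search among the first $4^L$ pivots if $L<\Lambda$ and in the whole list if $L=\Lambda$. Pack the requests greedily into sessions. Since $\mathbb EL\le2$ and $m\ge\epsilon^{-2}$,

$$u\,\mathbb ED=O\big(T(m+u\log m)\big)=O(mF).$$

*Case (c).* Take $\kappa=\lfloor\min(q,r)/K_1\rfloor$ and $u=K_1\kappa$ for a large integer constant $K_1$. If $\kappa<8$, then $q$ is bounded and we use the scheme of case (a). Otherwise take $\Lambda=\lfloor\log_8\kappa\rfloor$. Again $T=O(F)$.

Group together the ideas whose requests have the same $L$, the same $S$, and the same set of ideas among their first $4^L$ pivots. There are at most $\Lambda4^r$ groups. Split each group, and also its set $S$, into blocks of size at most $b=\lfloor\kappa/L\rfloor$. Use one session for each pair consisting of a block of the group and a block of $S$.

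If $L<\Lambda$, the session sorts the pivots and locates the members of both blocks among them. If $L=\Lambda$, it sorts the pivots and both blocks together. Either task takes $O(L(4^L+b))=O(\kappa)$ comparisons, which is at most $u$ for large $K_1$.

A group of $a$ ideas needs

$$\lceil a/b\rceil\,\lceil|S|/b\rceil\le a\cdot\frac{2L}\kappa\left(1+\frac{2L|S|}\kappa\right)+r$$

sessions. For each idea, $L$ and $S$ are independent, with $\mathbb EL^2=O(1)$ and $\mathbb E|S|=O(\kappa)$. Its expected share of the first term is therefore $O(1/\kappa)$. Since $m\ge2^{K/\epsilon}$,

$$u\,\mathbb ED=O\big(T(m+\kappa\Lambda r4^r\log m)\big)=O(mF).$$

*The remaining case.* Take $\kappa=r$, $\Lambda=1$ and $u=\min(q,r)$. Choose a positive integer $b=\Theta(u/\log(2u))$ such that $u$ comparisons suffice to sort $2b$ ideas. Split the ideas under test and the list into blocks of size at most $b$. Sort each union of one block of each kind in its own session. Then

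$$uD=O(uTmr/b^2)=O(mF\ln^3(1/\epsilon)).$$

*The cost.* In each case, let $D_0$ be 20 times our bound on $\mathbb ED$. Stop with an arbitrary answer if a step would take $D$ beyond $D_0$. For large $K$ we have $8uD_0\le N\le nq$, so the cost is at most $N$. By (1), we also have $D_0\le m^3$.

*The participants.* Order $V$ uniformly at random, and let $P$ be the suffix of participants not yet used. Deal the sessions of a step to the members of $P$ in order, wrapping around within $P$ if necessary. If fewer than $n/2$ unused participants remain after a step, start again with a fresh ordering of all of $V$.

Given the past and the requests, the order within $P$ is uniform. So the participant of each session is uniform on $P$. At most $D_0+1$ orderings, and $D_0+1$ suffixes of each, can occur, and each such suffix has size at least $n/2$. By Hoeffding's inequality and (1), all their margins are within $\epsilon/4$ of $M$, except with probability

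$$2(D_0+1)^2m^2e^{-n\epsilon^2/64}<0.01.$$

*Correctness.* Consider an idealized run that ignores the limit $D_0$, and that samples from all of $V$ in any step where $P$ violates (∗). This run satisfies (∗), so it obeys (5) and our bound on $\mathbb ED$. It exceeds $D_0$ with probability at most $0.05$. The real run therefore agrees with it except with probability $0.06$, and errs with probability less than $0.28$.

*The load.* Under one ordering, a participant takes part in at most one step. If that step has $D'$ sessions, she receives at most $1+2D'/n$ of them. There are at most $1+2D_0/n$ orderings, so she receives at most

$$\lfloor1+4D_0/n\rfloor\le1+\lfloor q/(2u)\rfloor$$

sessions in all. Since $u\le q$, these contain at most $q$ comparisons. ∎

## 4. FURTHER INSIGHTS FROM THE BOUNDS

The proofs have several other consequences, all under assumption (1).

*The benefit of partial rankings.* Suppose each participant consulted ranks $k$ ideas, with $2\le k\le1/\epsilon$. Lemma 2.2 uses only the number of ideas shown to each participant and the total number shown. So the number of participants consulted must be

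$$\Omega\left(\frac m{k^2\epsilon^3}+\frac{m\ln(1/\epsilon)}{k\epsilon^2}\right).$$

With $q=k$, each session in case (c) concerns at most $k$ ideas fixed in advance. The bound is therefore attained when $m\ge2^{K/\epsilon}$ and $n>4D_0$, since nobody then receives two sessions. In that regime the required number of ballots falls quadratically with their length until $k$ is about $1/(\epsilon\ln(1/\epsilon))$.

*Ratings do not avoid the lower bound.* The tester in Lemma 2.2 generates a utility for every idea shown. The lower bound thus holds even if participants report these utilities exactly and without bias, with load and cost counted in ratings.

*Condorcet is harder than Borda.* With no limit on load, an $\epsilon$-Borda winner can be found with probability $2/3$ from $O(m/\epsilon^2)$ comparisons [Even-Dar et al. 2006; Falahatgar et al. 2017]. In the same setting, an $\epsilon$-Condorcet winner takes $\Theta(m\epsilon^{-2}\ln(1/\epsilon))$.

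*What remains open.* For intermediate loads and $m<2^{K/\epsilon}$, our bounds differ by a factor $O(\ln^3(1/\epsilon))$. We have not determined the optimal dependence on the failure probability. Our constants are also too large to predict the cost of a particular consultation.

In summary, the exponent 4 can be lowered to 3 when each participant answers one question, and to 2, with an unavoidable logarithm, when participants may answer many. Within the range (1), no algorithm does better.

## REFERENCES

Jean-Yves Audibert and Sébastien Bubeck. 2009. Minimax policies for adversarial and stochastic bandits. In *COLT*.

Matthias Bentert and Piotr Skowron. 2020. Comparing election methods where each voter ranks only few candidates. In *AAAI*.

Vincent Conitzer and Tuomas Sandholm. 2005. Communication complexity of common voting rules. In *ACM EC*. 78–87.

Eyal Even-Dar, Shie Mannor, and Yishay Mansour. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* 7.

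Moein Falahatgar, Yi Hao, Alon Orlitsky, Venkatadheeraj Pichapati, and Vaishakh Ravindrakumar. 2017. Maxing and ranking with few assumptions. In *NeurIPS*.

Daniel Halpern, Safwan Hossain, and Jamie Tucker-Foltz. 2024. Computing voting rules with elicited incomplete votes. arXiv:2402.11104.

Wassily Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

David T. Lee, Ashish Goel, Tanja Aitamurto, and Helene Landemore. 2014. Crowdsourcing for participatory democracies: Efficient elicitation of social choice functions. arXiv:1406.7542. Longer version in *HCOMP 2014*.

Mohamed Ouaguenouni, Felipe Garrido-Lucero, Umberto Grandi, César Hidalgo, and Magdalena Tydrichova. 2026. Efficient elicitation of collective disagreements. arXiv:2605.19521.

Ran Raz. 2017. A time-space lower bound for a large class of learning problems. In *FOCS*.

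Chang-Han Rhee and Peter W. Glynn. 2015. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63.

Oscar S. Rothaus. 1976. On "bent" functions. *Journal of Combinatorial Theory, Series A* 20.

El Mehdi Saad, Victor Thuot, and Nicolas Verzelen. 2026. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189.

Yevgeny Seldin, Peter Bartlett, Koby Crammer, and Yasin Abbasi-Yadkori. 2014. Prediction with limited advice and multiarmed bandits with paid observations. In *ICML*.
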